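# Debiasing Evaluations Without Rewarding Leniency

Claude

*Autonomous unpublished manuscript*

## Abstract

Students rate a course more highly when they receive higher grades. Wang, Stelmakh, Wei and Shah proposed correcting such ratings through a known partial ordering on the bias, partly to weaken the incentive to inflate grades. However, the grades are chosen by the people being evaluated. We determine when this incentive can be removed, and at what statistical price, for additive ratings with Gaussian noise and an unknown bias from a known compact convex class.

Call a scoring rule *inflation-proof* if raising grades never increases the chance of passing a threshold by more than $\alpha$. For every finite partially ordered set of grades, we characterize the accuracy that such rules can achieve at all grade profiles simultaneously, up to a factor depending only on $\alpha>0$. If students share one monotone response to grades, then inflation-proofness costs only this factor with two grades, but can destroy consistency with three. If grades are totally ordered and only the ordering and range of the bias are known, then a fixed linear rule is optimal, up to such a factor, between any stricter and more lenient grading of one course. Finally, for a shared response and courses that use the whole grade scale, we find the minimax rate of zero-sum rules that resist coalitions of $m\le n/2$ of the $n$ instructors. With $r$ evenly used grades and an unknown monotone response, exact protection multiplies the risk by $\Theta(1+mr/n)$, even when no bias is present.

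## 1 Introduction

People are often asked to rate someone who has just judged them, and the judgment affects the rating. Teaching evaluation and peer review are two examples.

In teaching evaluation, higher grades lead to higher ratings [2], and instructors whose students do better in later courses can be rated worse [3, 4]. In peer review, an author's satisfaction with a review tracks the acceptance decision rather than the quality of the review [5]. When these ratings inform tenure decisions or reviewer awards, strict evaluators are treated unfairly, and everyone has a reason to become lenient.

Wang, Stelmakh, Wei and Shah [1] formulated the correction of this bias as a statistical problem. The grades induce a partial ordering on the students' biases, and a regularized least-squares estimator uses that ordering to recover the quality of each course. Their analysis takes the ordering as given. The accompanying talk argues that the correction weakens the incentive to inflate grades, and names mechanism design as future work.

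The difficulty is that the instructors produce the ordering. By changing her grades, an instructor changes the bias, the students with whom hers are compared, and the precision of that comparison. The goal of this work is to determine how accurately evaluations can be debiased if leniency is never to pay.

Our starting observation is that incentives spread accuracy. Suppose that a rule is accurate when an instructor grades strictly and also when she grades leniently. If raising grades never helps her, then her score under any intermediate grading is trapped between two accurate scores. The rule must therefore be accurate there too, although the intermediate grading may be far less informative than either end. We show that, up to constants, this is the only obstruction.

### 1.1 Our contributions

We formulate debiasing with strategic graders (Section 2) and propose two scoring rules (Section 3). Our guarantees are non-asymptotic. The lower bounds cover all rules that meet the incentive constraints, including nonlinear and randomized ones.

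First, we characterize the accuracy of inflation-proof rules for every finite partially ordered grade set and every compact convex class of biases (Section 4.1). Up to a factor depending on the slack $\alpha>0$, target errors are achievable exactly when the minimax error at each grading is at most the larger of the targets at any stricter and any more lenient one.

Second, we consider the ordering constraint of [1] on its own, with bounded biases and a totally ordered grade scale (Section 4.2). We prove that the hardest grading between two given ones is, within a factor of $7$, as hard as observing only the comparisons that all these gradings share. In natural examples with $d$ students per course, the optimal error rises from order $d^{-1/2}$ to order $1/\log d$, or to that of the uncorrected sample mean.

Third, we consider a response shared by all students, and coalitions that may change their grades arbitrarily while the other courses use the whole scale (Section 4.3). We determine the minimax risk of zero-sum rules up to universal constants, including for $\alpha=0$. The added risk is the coalition size times the risk of estimating the response at a single worst grade.

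### 1.2 Related work

The closest work is [1], from which we take the additive model and the ordering constraint. Its guarantees concern Gaussian biases, with either no noise or no bias. An incentive analysis must also specify the bias under grades that were not given, so we use worst-case response functions instead.

In terms of grading incentives, Love and Kotchen [6] and Morrill [7] model instructors who value good evaluations. Gans and Kominers show that exact adjustment of transcripts removes an enrollment motive for leniency. Their model is described by Koren [8], whose explicitly unverified draft adds mechanisms that are neutral in expectation. These works do not study the statistical cost of the incentive constraint.

In terms of manipulable data, strategic classification and scoring [9–12] mostly rely on a model of manipulation costs, and [13] bounds the influence of an untrusted signal using a trusted one. Eliaz and Spiegler [14] show that model selection, or merely unequal variances, can make an agent misreport a covariate. With free but restricted misreports, incentive compatibility amounts to monotonicity along the permitted reports [15, 16], and our definition is of this type. To our knowledge, the resulting minimax problem has not been characterized before.

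In terms of techniques, the modulus of continuity and its dual linear estimator are due to Donoho [17], and Lemmas 3 and 4 are instances of his duality. Masking a change with noise and chaining indistinguishable inputs come from differential privacy [18], where input-dependent noise levels also need care [19]. Our lower bound at zero bias parallels the non-adaptivity of confidence intervals [20].

## 2 Problem formulation

We use the language of courses. There are $n\ge2$ courses with $d$ students each, and $N=nd$. Grades lie in a finite partially ordered set $(\mathcal G,\preceq)$ of size $r$. A *profile* $g\in\mathcal G^{n\times d}$ lists all the grades. Student $j$ in course $i$ gives the rating
$$y_{ij}=x_i+f_{ij}(g_{ij})+z_{ij}.$$
Here $x\in\mathbb R^n$ is the unknown vector of qualities. The noise terms are i.i.d. $\mathcal N(0,\eta^2)$ with known $\eta>0$, and are drawn after the grades are chosen. The *response* $f=(f_{ij})$ gives each student's bias under each grade. In matrix form, $Y=x\mathbf 1^T+f(g)+Z$.

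The response is an unknown member of a known nonempty compact convex set $\mathcal F$. For $\sigma>0$, our two main examples are as follows.

- **Ordering only, $\mathcal F_{\rm ord}$.** All values lie in $[0,\sigma]$, and $f_{ij}(k)\le f_{i'j'}(k')$ whenever $k\prec k'$. This is the ordering constraint of [1].
- **Common response, $\mathcal F_{\rm com}$.** In addition, all $f_{ij}$ equal one function $f$.

A (possibly randomized) *rule* maps $(g,Y)$ to scores $s\in\mathbb R^n$. A constant bias cannot be distinguished from a common shift in quality, so the target of $s_i$ is the relative quality $\theta_i(x)=x_i-\frac1n\sum_{i'}x_{i'}$. The error at a profile is
$$\operatorname{err}_i(g)=\sup_{x\in\mathbb R^n,\,f\in\mathcal F}\big(\mathbb E_{g,x,f}(s_i-\theta_i)^2\big)^{1/2}.$$
Write $g\preceq_i g'$ if the two profiles agree outside course $i$ and $g_{ij}\preceq g'_{ij}$ for all $j$.

**Definition 1.** The score $s_i$ is *$\alpha$-inflation-proof* if, for all $g\preceq_i g'$, all $x,f$ and all $t\in\mathbb R$,
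$$\mathbb P_{g',x,f}(s_i>t)\le \mathbb P_{g,x,f}(s_i>t)+\alpha .$$

Equivalently, inflation gains at most $\alpha$ in expectation for every nondecreasing utility with values in $[0,1]$. Read from $g'$ to $g$, the definition also says that strictness is not punished. Each score is constrained separately, so we fix $i$ when using this definition.

For changes in both directions and for coalitions, fix a distribution $\mu$ on $\mathcal G$ with $d\mu(k)\ge1$ for all $k$. A course is *balanced* if it gives each grade $k$ to at least $d\mu(k)/4$ students. A profile is balanced if all its courses are.

**Definition 2.** A rule with $\sum_i s_i=0$ is *$(m,\alpha)$-neutral* if the following holds for every set $S$ of at most $m$ courses. Whenever $g$ and $g'$ agree and are balanced outside $S$, for all $x,f,t$,
$$\Big|\mathbb P_{g',x,f}\Big(\sum_{i\in S}s_i>t\Big)-\mathbb P_{g,x,f}\Big(\sum_{i\in S}s_i>t\Big)\Big|\le\alpha .$$

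**Goal.** We ask which error functions $g\mapsto\operatorname{err}_i(g)$ inflation-proof scores can have. We also ask for the minimax risk of neutral rules,
$$R(m,\alpha)=\inf_{(m,\alpha)\text{-neutral}}\ \max_{g\text{ balanced}}\ \sup_{x,f}\ \frac1n\mathbb E_{g,x,f}\|s-\theta\|_2^2 .$$

## 3 Proposed rules

### 3.1 Estimation at a fixed profile

For a nonempty compact convex set $\mathcal B\subset\mathbb R^{n\times d}$ of bias matrices, define
$$\omega_i(\mathcal B)=\max\big\{\theta_i(h):\ h\in\mathbb R^n,\ B,B'\in\mathcal B,\ \|h\mathbf 1^T+B-B'\|_F\le\eta\big\}.\tag{1}$$
This is the largest change in quality that bias and noise can conceal. Let $\mathcal B(g)=\{f(g):f\in\mathcal F\}$ and $\omega_i(g)=\omega_i(\mathcal B(g))$. Taking $h=\eta e_i/\sqrt d$ shows that $\omega_i(g)\ge\eta/(2\sqrt d)$. Put $u=e_i-\mathbf 1/n$.

**Lemma 3.** We have
$$\omega_i(\mathcal B)=\min_{W:\,W\mathbf 1=u}\Big\{\eta\|W\|_F+\max_{B,B'\in\mathcal B}\langle W,B-B'\rangle\Big\}.$$
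Some affine function of $Y$ estimates $\theta_i$ with root mean squared error at most $\omega_i(\mathcal B)$ whenever the bias lies in $\mathcal B$.

No estimator has error below $\omega_i(g)/8$ at $g$ (Appendix A.2). Thus $\omega_i(g)$ is, up to a constant, the minimax error without incentive constraints.

### 3.2 A handicap algorithm for inflation-proofness

Added noise can hide the residual bias of an estimator. However, the amount needed varies with the profile, and a weak instructor gains by moving to a profile where her score is noisier. Algorithm 1 offsets this gain with a handicap of the same order as the noise.

Let $\Delta$ assign a positive target error to each profile. For $q\in\mathbb Z$, let $H_q$ be the set of profiles $g$ such that $g^-\preceq_i g\preceq_i g^+$ for some $g^-,g^+$ with $\Delta(g^-),\Delta(g^+)\le2^q$.

> **Algorithm 1.** Input: $g$, $Y$, $\Delta$ and $\alpha>0$.
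>
> 1. Let $q$ be the smallest integer with $g\in H_q$.
> 2. Set $\rho(g)=-2^q$ if $\tilde g\preceq_i g$ for some $\tilde g\in H_{q-1}$. Otherwise set $\rho(g)=2^q$.
> 3. Compute an estimate $\hat\theta$ of $\theta_i$ whose error at $g$ is at most $2^q$.
> 4. Output $s_i=\hat\theta+A\rho(g)+2^q\xi/\alpha$, where $\xi\sim\mathcal N(0,1)$ is independent and $A=\frac4\alpha\sqrt{2\log(5/\alpha)}$.

### 3.3 A pricing algorithm for neutrality

Suppose now that all students share one response, so that $\mathcal F\subset\mathbb R^{\mathcal G}$. Let $\mathcal D_\alpha=(\mathcal F-\mathcal F)/\alpha$ for $\alpha>0$, and let $\mathcal D_0=\bigcup_{\alpha>0}\mathcal D_\alpha$, which is the span of $\mathcal F-\mathcal F$. Writing $\mu(\phi)$ for the mean of $\phi$ under $\mu$, define
$$\Omega_\alpha=\sup\big\{\phi(k)-\mu(\phi):\ k\in\mathcal G,\ \phi\in\mathcal D_\alpha,\ \operatorname{Var}_\mu(\phi)\le\eta^2/N\big\}.\tag{2}$$
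This is the analogue of (1) for estimating the centered response at one grade from $N$ ratings, with the class enlarged by the factor $1/\alpha$.

**Lemma 4.** For each grade $k$ there are a constant $\kappa_k$ and weights $\psi_k\in\mathbb R^{\mathcal G}$ summing to zero such that
$$\sum_l\frac{\psi_k(l)^2}{\mu(l)}\le\frac{N\Omega_\alpha^2}{\eta^2},\qquad \big|f(k)-\mu(f)-\kappa_k-\langle\psi_k,f\rangle\big|\le\alpha\Omega_\alpha\quad\text{for all }f\in\mathcal F .$$

Algorithm 2 scores balanced courses by a reweighted mean. It charges every other course a price for each grade given, learned from the balanced courses. It then adds noise so that the covariance does not depend on the grades. Let $\bar y_{il}$ be the mean rating from students with grade $l$ in course $i$.

> **Algorithm 2.** Input: $g$, $Y$, $m$ and $\alpha\ge0$.
>
> 1. Let $U$ be the set of unbalanced courses. If $|U|>m$, output $0$.
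> 2. For $i\notin U$, set $\hat x_i=\sum_l\mu(l)\bar y_{il}$.
> 3. For each grade $k$, set $\hat p_k=\kappa_k+\frac1{n-|U|}\sum_{i\notin U}\sum_l\psi_k(l)\bar y_{il}$.
> 4. For $i\in U$, set $\hat x_i=\frac1d\sum_j(y_{ij}-\hat p_{g_{ij}})$.
> 5. Let $V_g=\operatorname{Cov}(\hat x)$, which is known, and $\tau^2=8\eta^2/d+16m\Omega_\alpha^2$. Draw $\xi\sim\mathcal N(0,\tau^2I-V_g)$ independently and output $s=\theta(\hat x+\xi)$.

## 4 Theoretical guarantees

Throughout, $0\le\alpha\le1/10$, and $\asymp$ hides only universal constants. For $\alpha>0$ we write $C_\alpha=C\alpha^{-1}\sqrt{\log(1/\alpha)}$, with $C$ a sufficiently large universal constant.

### 4.1 Which accuracies are compatible with inflation-proofness

The first theorem holds for every $\mathcal G$ and $\mathcal F$ of Section 2.

**Theorem 5.**

(a) Every $\alpha$-inflation-proof score satisfies
$$\omega_i(g)\le8\max\{\operatorname{err}_i(g^-),\operatorname{err}_i(g^+)\}\quad\text{whenever }g^-\preceq_i g\preceq_i g^+ .$$

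(b) Conversely, let $\alpha>0$ and suppose that
$$\omega_i(g)\le\max\{\Delta(g^-),\Delta(g^+)\}\quad\text{whenever }g^-\preceq_i g\preceq_i g^+ .\tag{3}$$
Then Algorithm 1 is well defined and $\alpha$-inflation-proof, and $\operatorname{err}_i(g)\le C_\alpha\Delta(g)$ at every profile $g$.

The proof is in Appendix A.2. The theorem reduces the design problem to a condition on triples of ordinary estimation problems. Its first consequence separates two grades from three.

**Corollary 6.** Let $\mathcal G=\{1<\dots<r\}$ and $\mathcal F=\mathcal F_{\rm com}$.

(a) If $r=2$ and $\alpha>0$, some $\alpha$-inflation-proof score has $\operatorname{err}_i(g)\le C_\alpha\,\omega_i(g)$ at every profile.

(b) If $r\ge3$ and $d$ is even, there are two profiles with $\omega_i\le\eta\sqrt{2/d}$ such that every $\alpha$-inflation-proof score has error at least $\sigma/16$ at one of them.

The proof is in Appendix A.3. Part (a) covers accept/reject decisions. For part (b), suppose that the other courses give only A's and C's. A course with all A's, or all C's, can then be compared with them grade for grade. A course with all B's cannot, and it lies between the other two.

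### 4.2 Under the ordering constraint alone, manipulable comparisons do not help

Let $\mathcal G=\{1<\dots<r\}$ and $\mathcal F=\mathcal F_{\rm ord}$. Fix profiles $g^-\preceq_i g^+$, and let $\mathcal I$ be the set of profiles between them. Student $v$ has a lower grade than student $w$ throughout $\mathcal I$ exactly when $g^+_v<g^-_w$. Keep only these comparisons, and define
$$\mathcal B_{\mathcal I}=\{B\in[0,\sigma]^{n\times d}:B_v\le B_w\text{ whenever }g_v^+<g_w^-\},\qquad\omega^*=\omega_i(\mathcal B_{\mathcal I}).$$

**Theorem 7.** In this setting,
$$\omega^*/7\le\max_{g\in\mathcal I}\omega_i(g)\le\omega^* .$$
Consequently, every $\alpha$-inflation-proof score has error at least $\omega^*/56$ at $g^-$ or at $g^+$. For $\alpha>0$, some $\alpha$-inflation-proof score has error at most $C_\alpha\omega^*$ throughout $\mathcal I$. On $\mathcal I$, this score is one fixed affine function of $Y$ plus independent noise of fixed variance.

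The proof is in Appendix A.4. Within a permitted range of gradings, an optimal rule therefore need not look at which grading was used. The next result shows how large the loss can be.

**Corollary 8.** In the same setting, let $r=d\ge2$, and let every course other than $i$ give grade $j$ to its student $j$. In both cases below, $\omega_i(g^\pm)\le\eta\sqrt{2/d}+4\sigma/d$.

(a) Let $g^-_{ij}=\max\{j-t,1\}$ and $g^+_{ij}=\min\{j+t,d\}$, for an integer $1\le t\le d/2$. Then $\omega^*\asymp\eta/\sqrt d+\sigma t/d$. The centered sample mean has error $O(\omega^*)$ throughout $\mathcal I$.

(b) Let $g^-_{ij}=\lceil j/2\rceil$ and $g^+_{ij}=\min\{2j,d\}$, and let $\eta\le\sigma$. Then $\omega^*\asymp\sigma/\log d$.

The proof is in Appendix A.5. In part (a) with $t$ proportional to $d$, the ordering permits debiasing at the parametric rate at both $g^-$ and $g^+$. Yet no inflation-proof score is consistent at both.

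### 4.3 Under a common response, neutrality costs pointwise estimation

**Theorem 9.** Let $\mathcal F\subset\mathbb R^{\mathcal G}$ be any nonempty compact convex set of shared responses. Let $d\mu(k)\ge1$ for all $k$, and let $1\le m\le n/2$. Then
$$R(m,\alpha)\asymp\frac{\eta^2}{d}+m\,\Omega_\alpha^2 .$$
Algorithm 2 attains this rate. Moreover, for each $(x,f)$, the law of its whole output changes by at most $\alpha$ in total variation between any two profiles with at most $m$ unbalanced courses.

The proof is in Appendix A.6. The last statement also protects rankings, awards and any other use of the scores. Without incentive constraints, centering the estimates of Step 2 gives risk at most $4\eta^2/d$ on balanced profiles. The term $m\Omega_\alpha^2$ is thus the price of neutrality. Below we read $\sigma/0$ as $\infty$.

**Corollary 10.** Let $\mu$ be uniform, $2\le r\le d$ and $1\le m\le n/2$.

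(a) For $\mathcal F_{\rm com}$ on any partially ordered set of $r$ grades,
$$R(m,\alpha)\asymp\frac{\eta^2}d+m\min\Big\{\frac{\sigma^2}{\alpha^2},\ \frac{\eta^2r}{N}\Big\}.$$

(b) If $\mathcal G=\{1<\dots<r\}$ and responses in $\mathcal F_{\rm com}$ must also satisfy $f(k+1)-f(k)\le\sigma/r$, then
$$R(m,\alpha)\asymp\frac{\eta^2}d+m\min\Big\{\frac{\sigma^2}{\alpha^2},\ \Big(\frac{\sigma\eta^2}{\alpha N}\Big)^{2/3},\ \frac{\eta^2r}{N}\Big\}.$$

Both lower bounds hold for the risk at $f=0$ alone.

The proof is in Appendix A.7. In particular, $R(m,0)\asymp\frac{\eta^2}d(1+mr/n)$. The cross-validation of [1] is designed to recover the sample mean when there is no bias. When $mr\gg n$, no exactly neutral rule can match the sample mean's risk in that case.

For a single instructor, ruling out inflation alone already carries this price.

**Proposition 11.** Let $\mathcal G=\{1<\dots<r\}$ with $2\le r\le d/2$, let $\mu$ be uniform, and let $\mathcal F=\mathcal F_{\rm com}$ with $\sigma\ge\eta\sqrt{r/N}$. Then
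$$\inf_{\alpha\text{-inflation-proof}}\ \max_{g\text{ balanced}}\operatorname{err}_i(g)^2\asymp\frac{\eta^2}d\Big(1+\frac rn\Big).$$

The proof is in Appendix A.8. In this setting, inflation-proofness costs only a constant factor exactly when the number of grades is at most of the order of the number of courses.

## 5 Discussion

Correcting a bias and removing the incentive to create it are different statistical problems. An ordering constraint can suffice for the first and fail for the second. A coarse grade scale, used in full by most courses and with the same effect in each, allows both.

**Open problems.** We do not know the optimal dependence on $\alpha$ in Theorem 5, or the analogous characterization at $\alpha=0$. The sets $H_q$ are defined by a search over profiles, and we give no efficient way to compute them in general. It is also open how the results change when instructors know their students' individual opinions before grading.

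**Limitations.** The model is additive, and $\eta$ and $\mathcal F$ are known. Exact neutrality uses the Gaussian form of the noise. Inflation-proofness is one-sided, and Algorithm 1 may reward harsh grading. Neutrality excludes both directions, but only while the courses outside the coalition are balanced. Both algorithms randomize the scores, and their constants are not tuned for practical use.

## Appendix A: Proofs

With $\Phi$ the standard normal distribution function, we repeatedly use
$$\operatorname{TV}\big(\mathcal N(a,\tau^2I),\mathcal N(b,\tau^2I)\big)=2\Phi\Big(\frac{\|a-b\|}{2\tau}\Big)-1\le\frac{0.4\,\|a-b\|}{\tau}.\tag{4}$$
Applying the same randomized map to both distributions preserves this bound.

### A.1 Proofs of Lemmas 3 and 4

**Lemma 3.** The set $K=\{E+B'-B:\|E\|_F\le\eta,\ B,B'\in\mathcal B\}$ is the unit ball of a norm. On the subspace $\{h\mathbf 1^T\}$, the functional $h\mathbf 1^T\mapsto\theta_i(h)$ has norm $\omega_i(\mathcal B)$. Its linear extensions are the maps $\langle W,\cdot\rangle$ with $W\mathbf 1=u$. Such a map has norm $\max_K\langle W,\cdot\rangle$, which is the expression being minimized. The Hahn–Banach theorem gives the identity.

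For a minimizer $W$, subtract from $\langle W,Y\rangle$ the midpoint of $\{\langle W,B\rangle:B\in\mathcal B\}$. The standard deviation and absolute bias of this estimator sum to at most $\omega_i(\mathcal B)$. ∎

**Lemma 4.** Let $\Lambda(\phi)=\phi(k)-\mu(\phi)$ and $p(\phi)=\sqrt{N\operatorname{Var}_\mu\phi}/\eta$. Let $p'$ be the gauge of $\mathcal D_\alpha$ on $\mathcal D_0$, which is zero if $\alpha=0$. By (2), $|\Lambda|\le\Omega_\alpha\max\{p,p'\}$ on $\mathcal D_0$.

View $\Lambda$ as a functional on the diagonal of $\mathbb R^{\mathcal G}\times\mathcal D_0$, and extend it by Hahn–Banach under the seminorm $\Omega_\alpha\max\{p(\phi_1),p'(\phi_2)\}$. Restricting to the two factors gives $\Lambda=\langle\psi_k,\cdot\rangle+\Lambda'$ on $\mathcal D_0$, where $|\langle\psi_k,\cdot\rangle|\le\Omega_\alpha p$ on $\mathbb R^{\mathcal G}$ and $|\Lambda'|\le\Omega_\alpha p'$.

The first bound, applied to constants, shows that $\psi_k$ sums to zero. Applied to $\psi_k/\mu$, it gives the first inequality of the lemma. For the second, fix $f^\circ\in\mathcal F$, set $\kappa_k=\Lambda(f^\circ)-\langle\psi_k,f^\circ\rangle$, and use $p'(f-f^\circ)\le\alpha$. ∎

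### A.2 Proof of Theorem 5

**Part (a).** We may assume that both errors are finite. Take any $a^\pm>4\operatorname{err}_i(g^\pm)$. By Definition 1 and Chebyshev's inequality, for all $x,f$,
$$\mathbb P_{g,x,f}(s_i>\theta_i+a^-)\le\tfrac1{16}+\alpha,\qquad \mathbb P_{g,x,f}(s_i>\theta_i-a^+)\ge\tfrac{15}{16}-\alpha .$$
Let $h$, $f(g)$ and $f'(g)$ attain (1), and suppose that $\omega_i(g)\ge a^-+a^+$. At profile $g$, the event $\{s_i>a^-\}$ then has probability at most $\frac1{16}+\alpha$ under $(0,f')$, and at least $\frac{15}{16}-\alpha$ under $(h,f)$. The difference exceeds $0.4$. This contradicts (4), since the two means of $Y$ are within distance $\eta$. Hence $\omega_i(g)\le4\operatorname{err}_i(g^-)+4\operatorname{err}_i(g^+)$.

When $g^-=g=g^+$, the argument uses no incentive constraint. This proves the lower bound stated after Lemma 3.

**Part (b).** The sets $H_q$ increase with $q$, and each contains every profile lying between two of its members. By (3), $\omega_i\le2^q$ on $H_q$, so Lemma 3 supplies the estimate in Step 3. Since $g\in H_q$ whenever $\Delta(g)\le2^q$, the chosen $q$ satisfies $2^q<2\Delta(g)$. The error is therefore at most $2^q(1+A+1/\alpha)\le C_\alpha\Delta(g)$.

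*The handicap is monotone.* Let $g\preceq_i g'$, with indices $q$ and $q'$. We claim that $\rho(g)\ge\rho(g')$.

- If $q<q'$, then $g\in H_{q'-1}$. Hence $\rho(g')=-2^{q'}<\rho(g)$.
- If $q>q'$, then $g'\in H_{q-1}$. No member of $H_{q-1}$ lies below $g$, since otherwise $g\in H_{q-1}$. Hence $\rho(g)=2^q>\rho(g')$.
- If $q=q'$, any member of $H_{q-1}$ below $g$ is also below $g'$. Hence $\rho(g)<0$ implies $\rho(g')<0$.

*The handicap determines the law up to a small error.* Let $Q_\rho=\mathcal N(A\rho,\rho^2/\alpha^2)$. Condition on $\hat\theta$ and apply (4), using $\mathbb E|\hat\theta-\theta_i|\le2^q$. This shows that the law of $s_i-\theta_i$ is within $0.4\alpha$ of $Q_{\rho(g)}$ in total variation, for all $x,f$. It remains to show that
$$Q_{\rho'}(t,\infty)\le Q_\rho(t,\infty)+\alpha/5\quad\text{for all }t\text{ and all }\rho'<\rho\text{ in }\{\pm2^q:q\in\mathbb Z\}.$$
The intervals $[A\rho-A|\rho|/4,\ A\rho+A|\rho|/4]$ are pairwise disjoint. By the choice of $A$, the law $Q_\rho$ has mass at most $\alpha/5$ on each side of its interval. Choose $t_0$ between the intervals of $\rho'$ and $\rho$. If $t\ge t_0$, then $Q_{\rho'}(t,\infty)\le\alpha/5$. If $t<t_0$, then $Q_\rho(t,\infty)\ge1-\alpha/5$. In both cases the inequality holds. ∎

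### A.3 Proof of Corollary 6

**Part (a).** Let $g^-\preceq_i g\preceq_i g^+$, and let $h,f,f'$ attain $\omega_i(g)$. As the grades of course $i$ vary, $\|h\mathbf 1^T+f(\cdot)-f'(\cdot)\|_F^2$ is an affine function of the number of high grades in that course. Its value at $g^-$ or at $g^+$ is thus at most its value at $g$. Hence $\omega_i(g)\le\max\{\omega_i(g^-),\omega_i(g^+)\}$, and Theorem 5(b) applies with $\Delta=\omega_i$.

**Part (b).** Let each other course split its students equally between grades $1$ and $3$. Let course $i$ give everyone grade $1$ in $g^-$, grade $2$ in $g$, and grade $3$ in $g^+$.

At $g^-$, spread the weight $u_{i'}$ equally over the students of course $i'$ with grade $1$. The resulting $W$ cancels the bias and has $\|W\|_F^2\le2/d$. Lemma 3 gives $\omega_i(g^-)\le\eta\sqrt{2/d}$. The same argument with grade $3$ applies to $g^+$.

At $g$, take $h=\sigma e_i$, $f(k)=\sigma\mathbb 1\{k\ge3\}$ and $f'(k)=\sigma\mathbb 1\{k\ge2\}$. The norm in (1) is zero, so $\omega_i(g)\ge\sigma/2$. Now apply Theorem 5(a). ∎

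### A.4 Proof of Theorem 7

Empty maxima are taken to be $0$. First, $\mathcal B(g)$ consists of all $B\in[0,\sigma]^{n\times d}$ with $B_v\le B_w$ whenever $g_v<g_w$. Indeed, any such $B$ extends to a response in $\mathcal F_{\rm ord}$ by setting $f_w(g_w)=B_w$ and $f_w(k)=\max\{B_v:g_v<k\}$ for $k\ne g_w$. In particular, $\mathcal B(g)\subset\mathcal B_{\mathcal I}$ for $g\in\mathcal I$, so $\omega_i(g)\le\omega^*$.

For the other inequality, let $h$ and $B,B'\in\mathcal B_{\mathcal I}$ attain $\omega^*$. Put $D=B'-B$ and $E=h\mathbf 1^T-D$, so that $\|E\|_F\le\eta$. We construct one profile at which a similar difference of biases is possible.

**Step 1: a measure on the grades.** For each student $w$, let $J_w=\{g^-_w,\dots,g^+_w\}$. This is a single grade outside course $i$. For $0\le k\le r$, define
$$a_k=\max\{B_w:g_w^+\le k\},\qquad a'_k=\max\{B'_w:g^+_w\le k\},\qquad\delta_k=a'_k-a_k .$$
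Let $\nu$ be the measure with $\nu(\{k\})=(a_k-a_{k-1})+(a'_k-a'_{k-1})$. Its total mass is at most $2\sigma$. For $k\in J_w$, both $B_w$ and $a_k$ lie in $[a_{g_w^--1},a_{g_w^+}]$, and likewise for $B'$ and $a'$. Hence
$$|D_w-\delta_k|\le\nu(J_w)\quad\text{for all }k\in J_w .\tag{5}$$

**Step 2: choosing the profile.** We define $g\in\mathcal I$ and a matrix $\tilde D$. Outside course $i$, the grades are fixed and we set $\tilde D_w=D_w$. Call a student $w$ of course $i$ *flexible* if $|h_i-\delta_{g_w^+}|\le2\nu(J_w)$.

If $w$ is in course $i$ and not flexible, set $g_w=g^+_w$ and $\tilde D_w=\delta_{g_w}$. By (5),
$$|h_i-\tilde D_w|\le|E_w|+\nu(J_w)\le|E_w|+\tfrac12|h_i-\tilde D_w|,$$
so $|h_i-\tilde D_w|\le2|E_w|$.

Among the intervals $J_w$ of flexible students, repeatedly select one with the smallest right endpoint, add that endpoint to a set $T$, and discard all intervals containing it. The selected intervals are disjoint, and every flexible student's interval meets $T$. Therefore
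$$\sum_{k\in T}|h_i-\delta_k|\le2\nu(\mathcal G)\le4\sigma .$$
Give each flexible student a grade $g_w\in T\cap J_w$, and set $\tilde D_w=h_i$. Altogether, $\|h\mathbf 1^T-\tilde D\|_F\le2\eta$.

**Step 3: writing $\tilde D$ as a difference of ordered biases.** Let $\lambda_k=\nu(\{k\})+|h_i-\delta_k|\mathbb 1\{k\in T\}$ and $L_k=\sum_{l\le k}\lambda_l$, so that $L_r\le6\sigma$. For a student with $g_w=k$, put $t_w=\tilde D_w-\delta_k$. By (5) and the construction, $|t_w|\le\lambda_k$. Define
$$P_w=a_k+L_{k-1}+\max\{-t_w,0\},\qquad P'_w=a'_k+L_{k-1}+\max\{t_w,0\}.$$
Then $P'-P=\tilde D$. Since $P_w\in[a_k+L_{k-1},a_k+L_k]$, the matrix $P$ obeys the ordering of $g$ and has entries in $[0,7\sigma]$. The same holds for $P'$. Thus $(h/7,P/7,P'/7)$ is feasible in (1) for $\mathcal B(g)$, and $\omega_i(g)\ge\omega^*/7$.

**Consequences.** Theorem 5(a) now gives the lower bound $\omega^*/56$. For the upper bound, let $\Delta=\omega^*$ on $\mathcal I$ and $\Delta=\max\{\omega^*,\max_g\omega_i(g)\}$ elsewhere. Condition (3) holds. At every profile in $\mathcal I$, Algorithm 1 selects $q=\lceil\log_2\omega^*\rceil$ and $\rho=2^q$, because $H_{q-1}$ is empty. At these profiles, use the estimator of Lemma 3 for $\mathcal B_{\mathcal I}$. ∎

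### A.5 Proof of Corollary 8

We first show that if course $i$ uses exactly $M$ distinct grades, forming a set $T$, then
$$\frac{\sigma}{2M}\le\omega_i(g)\le\frac\eta{\sqrt M}+\frac{2\sigma}M .\tag{6}$$
For the lower bound, take $B_w=\frac\sigma M|\{k\in T:k<g_w\}|$, $h=\frac\sigma Me_i$ and $B'=B+h\mathbf 1^T$. Both matrices lie in $\mathcal B(g)$.

For the upper bound, pick from each course $i'$ one student with each grade in $T$, and give that student weight $u_{i'}/M$. Then $\|W\|_F\le M^{-1/2}$. The ranges of the bias within the different grades sum to at most $\sigma$, so $|\langle W,B\rangle|\le\sigma/M$. Lemma 3 gives (6). In both parts, $g^-$ and $g^+$ have $M\ge d/2$, which proves the bound on $\omega_i(g^\pm)$.

**Part (a).** The profile with $g_{ij}=\min\{t\lceil j/t\rceil,d\}$ lies in $\mathcal I$ and has $M\le2d/t$. Hence $\omega^*\ge\max\{\sigma t/(4d),\eta/(2\sqrt d)\}$.

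Conversely, let $B\in\mathcal B_{\mathcal I}$ and $i'\ne i$. For $j\le d-t-1$ we have $B_{ij}\le B_{i',j+t+1}$ and $B_{i'j}\le B_{i,j+t+1}$. The two row means thus differ by at most $(t+1)\sigma/d$. The centered sample mean, with weights $W_{i'j}=u_{i'}/d$, therefore has absolute bias at most $2\sigma t/d$ and standard deviation at most $\eta/\sqrt d$. Lemma 3 gives the matching bound on $\omega^*$.

**Part (b).** The profile with $g_{ij}=2^{\lfloor\log_2j\rfloor}$ lies in $\mathcal I$ and has $M\le1+\log_2d$. This gives the lower bound.

For the upper bound, let $L=\sum_{j\le d}1/j$ and $W_{i'j}=u_{i'}/(jL)$, so that $\|W\|_F\le2/L$. Fix $B\in\mathcal B_{\mathcal I}$, a course $i'\ne i$ and a level $b\in[0,\sigma]$. Row $i'$ is nondecreasing. Let $p$ be the number of its entries that are at most $b$.

If $2j<p$, then $B_{ij}\le B_{i'p}\le b$. If $j>2p+2$, then $B_{ij}\ge B_{i',p+1}>b$. So the indicators $\mathbb 1\{B_{ij}>b\}$ and $\mathbb 1\{B_{i'j}>b\}$ can differ only for $\max\{1,p/2\}\le j\le2p+2$. On this range, $\sum1/j\le1+\log6<3$. Integrating over $b$ and averaging over $i'$ gives $|\langle W,B\rangle|\le3\sigma/L$. By Lemma 3, $\omega^*\le(2\eta+6\sigma)/L$. ∎

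### A.6 Proof of Theorem 9

**Upper bound.** Let $|U|\le m$. By Lemma 4, the Gaussian vector $\hat x$ has mean $x+\mu(f)\mathbf 1+\beta$, where $\beta$ vanishes outside $U$ and $|\beta_i|\le\alpha\Omega_\alpha$. Hence $\|\beta\|_2\le\alpha\tau/4$.

In a balanced course, the $\bar y_{il}$ are independent with variances at most $4\eta^2/(d\mu(l))$. Thus
$$\operatorname{Var}(\hat p_k)\le\frac{4\eta^2}{(n-m)d}\sum_l\frac{\psi_k(l)^2}{\mu(l)}\le8\Omega_\alpha^2 .$$
Write $\hat x=X-X'$, where $X'_i=\frac1d\sum_j\hat p_{g_{ij}}$ for $i\in U$ and $X'_i=0$ otherwise. The coordinates of $X$ are independent with variances at most $4\eta^2/d$. The covariance of $X'$ has trace at most $8m\Omega_\alpha^2$. In the positive semidefinite order,
$$V_g\preceq2\operatorname{Cov}(X)+2\operatorname{Cov}(X')\preceq\tau^2I .$$
So Step 5 is well defined, and $\hat x+\xi\sim\mathcal N(x+\mu(f)\mathbf 1+\beta,\tau^2I)$. Only $\beta$ depends on the profile. Inequality (4) gives the total variation claim, which implies neutrality. On balanced profiles $\beta=0$, so the risk is at most $\tau^2$.

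**Lower bound.** Even when $f$ is known, estimating $\theta$ is a Gaussian location problem with minimax risk $\frac{n-1}{n}\cdot\frac{\eta^2}{d}$. It remains to prove a bound of order $m\Omega_\alpha^2$. An $(m,0)$-neutral rule is $(m,\alpha)$-neutral for every $\alpha>0$, and $\Omega_\alpha\uparrow\Omega_0$ as $\alpha\downarrow0$. So we may assume that $\alpha>0$.

Take any $k$ and $\phi$ that are feasible in (2), with $\Lambda=\phi(k)-\mu(\phi)>0$. Write $\alpha\phi=f_1-f_0$ with $f_0,f_1\in\mathcal F$. Let $g$ be a profile in which each course gives grade $l$ to $\lfloor d\mu(l)\rfloor$ or $\lceil d\mu(l)\rceil$ students. This profile is balanced, and each count is at most $2d\mu(l)$. For a set $S$ of $m$ courses, let $g^S$ be obtained from $g$ by giving grade $k$ to every student in those courses.

*The score responds slowly to quality.* Fix $x$ and put $x'=x-\alpha\mu(\phi)\mathbf 1$. Consider the sequence
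$$(g,x,f_0),\quad(g,x',f_1),\quad(g^S,x',f_1),\quad(g^S,x+\alpha\Lambda\mathbf 1_S,f_0),\quad(g,x+\alpha\Lambda\mathbf 1_S,f_0).$$
The first step changes the mean of each rating by $\alpha(\phi(g_{ij})-\mu(\phi))$. The third step reverses this change outside $S$ and leaves the means in $S$ unchanged. Each change has norm at most $\alpha\sqrt{2N\operatorname{Var}_\mu\phi}\le\sqrt2\alpha\eta$, so by (4) it alters probabilities by at most $\alpha$. The second and fourth steps are covered by neutrality. Thus, at $(g,f_0)$, adding $\alpha\Lambda\mathbf 1_S$ to $x$ changes $\mathbb P(\sum_Ss_i>t)$ by at most $4\alpha$.

Repeat this $\lfloor1/(8\alpha)\rfloor$ times, and put $\gamma=\lfloor1/(8\alpha)\rfloor\alpha\Lambda\ge\Lambda/16$. Adding $\gamma\mathbf 1_S$ to $x$ changes the probability by at most $1/2$. It increases $\sum_S\theta_i$ by $\gamma m(1-m/n)\ge\gamma m/2$. Let $\varepsilon=s-\theta$, and define
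$$p_S(x)=\mathbb P_{g,x,f_0}\Big(\Big|\sum_{i\in S}\varepsilon_i\Big|\ge\frac{\gamma m}4\Big).$$
Taking $t=\sum_S\theta_i(x)+\gamma m/4$ gives $p_S(x)+p_S(x+\gamma\mathbf 1_S)\ge1/2$.

*Averaging over coalitions.* Draw $x$ uniformly from $\{\gamma,2\gamma,\dots,4m\gamma\}^n$. The laws of $x$ and $x+\gamma\mathbf 1_S$ are within $1/4$ in total variation, so $\mathbb E\,p_S(x)\ge1/8$. Hence, for every $S$,
$$\mathbb E\Big(\sum_{i\in S}\varepsilon_i\Big)^2\ge\frac{\gamma^2m^2}{128}.$$
The profile $g$, the response $f_0$ and the law of $x$ do not depend on $S$. Since $\sum_i\varepsilon_i=0$, the average of $(\sum_S\varepsilon_i)^2$ over all $S$ of size $m$ equals
$$\frac{m(n-m)}{n(n-1)}\|\varepsilon\|_2^2\le\frac mn\|\varepsilon\|_2^2 .$$
Therefore $\frac1n\mathbb E\|\varepsilon\|_2^2\ge2^{-15}m\Lambda^2$ at the response $f_0$. Taking the supremum over $k$ and $\phi$ completes the proof. ∎

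### A.7 Proof of Corollary 10

We compute $\Omega_\alpha$ for $\alpha>0$. The case $\alpha=0$ follows by taking limits. Each lower bound below uses a $\phi$ with $\alpha\phi\in\mathcal F$, so we may take $f_0=0$ in Appendix A.6. Write $\Lambda=\phi(k)-\mu(\phi)$.

**Part (a).** Every feasible $\phi$ has $\Lambda\le2\sigma/\alpha$ and $\Lambda^2/r\le\operatorname{Var}_\mu\phi\le\eta^2/N$. Conversely, let $k$ be a maximal grade and $t=\min\{\sigma/\alpha,\eta\sqrt{r/N}\}$. The function $\phi(l)=t\,\mathbb 1\{l=k\}$ is feasible and has $\Lambda\ge t/2$.

**Part (b).** A feasible $\phi$ has increments of absolute value at most $\lambda=\sigma/(\alpha r)$. Thus $\Lambda\le\lambda r=\sigma/\alpha$, and $\Lambda\le\eta\sqrt{r/N}$ as before. If $\Lambda>0$, then $\phi-\mu(\phi)\ge\Lambda/2$ at all grades within distance $\Lambda/(2\lambda)$ of $k$. There are at least $\Lambda/(2\lambda)$ such grades, so $\Lambda^3/(8\lambda r)\le\eta^2/N$. This proves the upper bound.

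Conversely, take $k=r$ and
$$t=\tfrac14\min\Big\{\frac\sigma\alpha,\ \Big(\frac{\sigma\eta^2}{\alpha N}\Big)^{1/3},\ \eta\sqrt{\frac rN}\Big\},\qquad\phi(l)=\max\{t-\lambda(r-l),0\}.$$
This function is nonzero at no more than $1+t/\lambda$ grades, so $\operatorname{Var}_\mu\phi\le t^2/r+\alpha t^3/\sigma\le\eta^2/N$. It vanishes for $l\le3r/4$, which covers at least half of the grades. Hence $\Lambda\ge t/2$. ∎

### A.8 Proof of Proposition 11

**Upper bound.** If all courses other than $i$ are balanced, output coordinate $i$ of Algorithm 2 with $m=1$ and $\alpha=0$. Otherwise output $0$. The law of this score never depends on the grades of course $i$. On balanced profiles, its squared error is at most $\tau^2\le8\eta^2/d+16\eta^2r/N$.

**Lower bound.** Let the other courses spread their grades as evenly as possible. Put $q=\lceil d/(4r)\rceil$, which satisfies $qr\le d/2$. Define the grades of course $i$ as follows.

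- In $g^-$, the last $qr$ students receive each grade $q$ times, and the rest receive grade $1$.
- In $g$, the last $qr$ students receive grade $r$, and the rest receive grade $1$.
- In $g^+$, the first $qr$ students receive each grade $q$ times, and the rest receive grade $r$.

Then $g^-$ and $g^+$ are balanced, and $g^-\preceq_i g\preceq_i g^+$. Let $\delta=\frac\eta2\sqrt{r/N}\le\sigma/2$, and take
$$h=\delta e_i,\qquad f(k)=\delta\,\mathbb 1\{k\ge2\},\qquad f'(k)=\delta+\delta\,\mathbb 1\{k=r\}.$$
The matrix $h\mathbf 1^T+f(g)-f'(g)$ equals $-\delta$ at the students of other courses who have grade $1$ or $r$, and is zero elsewhere. There are at most $4N/r$ such students, so its norm is at most $\eta$. Hence $\omega_i(g)\ge\max\{\delta/2,\ \eta/(2\sqrt d)\}$, and Theorem 5(a) completes the proof. ∎
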